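# The Complexity of Convex Finite Sums When Only the Average Is Well Conditioned

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an average of $N$ convex functions of $n$ variables when the average has condition number $\kappa$ and no further bound on the curvature of the components is available. In this setting, the known guarantees for aggregated and variance reduced gradient methods are no better than the $O(N\sqrt\kappa\log(1/\epsilon))$ component evaluations of the accelerated full gradient method. We show that $\tilde O(N+\sqrt{Nn\kappa})$ evaluations suffice. More generally, $n\kappa$ can be replaced by a bound on the trace of the Hessian divided by the strong convexity constant. We also prove a lower bound for all randomized algorithms. Whenever $\kappa\le\max\{N,n\}$, the resulting complexity is $N+\sqrt{N\min\{N,n\}\kappa}$, up to logarithmic factors.

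**AMS Classification:** 90C25, 90C60, 68Q25

**Keywords:** Finite sums, variance reduction, importance sampling, oracle complexity.

## 1. Introduction

Let $f_1,\dots,f_N:\mathbb R^n\to\mathbb R$ be convex, and consider the problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x), \tag{1.1}$$

where $\mu I\preceq\nabla^2F\preceq LI$ and $\kappa=L/\mu$. A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. We count the queries needed to reduce the optimality gap by a factor $\epsilon\in(0,1/2]$.

Öztoprak [12] treats (1.1) for $N$ much larger than $n$, using a stochastic aggregated gradient method that refreshes each stored gradient with probability $\eta$. An unusual feature of that work is that all its curvature assumptions concern $F$. The contraction factors stated there are $1-\Theta(\eta^2/\kappa)$ for quadratics and $1-\Theta(\eta^2/\kappa^2)$ in general. An iteration costs $\eta N$ queries on average, so both guarantees are best at $\eta=1$, which is gradient descent. This raises a basic question: *if only the average is well conditioned, can anything be gained by avoiding full gradients, and how much?*

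The available results are as follows.

- *Full gradient* methods need no bounds on the components. Acceleration takes $\tilde O(N\sqrt\kappa)$ queries [11], and cutting planes take $\tilde O(Nn)$ [10]. The latter bound improves when each component depends on few variables [7].
- *Aggregated and variance reduced* methods [9, 13, 16] rely on Lipschitz constants of the component gradients. The accelerated bound is $\tilde O(N+\sqrt{N\bar L/\mu})$, where $\bar L$ is the mean of these constants [2]. With a mean-square Lipschitz constant $\hat L$, it is $\tilde O(N+N^{3/4}\sqrt{\hat L/\mu})$ [3].
- *Sparsification* methods exploit $N\gg n$ for structured components, such as regression losses [1] and norms [8].
- The standard *lower bounds* for randomized methods [15] use a dimension that grows with $N$, and do not apply when $N\gg n$.

For quadratic components, $\bar L\le\operatorname{tr}\nabla^2F\le nL$. Thus [2] gives $\tilde O(N+\sqrt{Nn\kappa})$ once the component constants are known. This argument fails for general functions, because different components can be curved in different places. For example, take $n=1$ and

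$$f_i''(x)=\mu+N(L-\mu)\chi(x-i),$$

where $\chi$ is a bump of height one supported in $[0,1]$. Then $\mu\le F''\le L$. For $\kappa\ge2$, however, $\bar L$ has order $NL$ and $\hat L$ has order $\sqrt NL$, so both variance reduced bounds become $N\sqrt\kappa$.

We prove that the bound $\tilde O(N+\sqrt{Nn\kappa})$ nevertheless holds for general convex components. In particular, a polylogarithmic number of passes through the data suffices when $N\ge n\kappa$. We also prove that the bound is optimal, up to logarithmic factors, whenever $N\ge\max\{n,\kappa\}$. To our knowledge, both results are new.

Section 2 describes the algorithm. Its inner iteration is the accelerated scheme of Zhou, Shang and Cheng [17], which builds on [2]. Sampling by local curvature appears as a heuristic in [13] and is analyzed in [14] using bounds on the smoothness of the components over a neighborhood. Sampling weights obtained by evaluating components at random points are used in [8]. The new observation here is that acceleration needs a quadratic upper bound for each component at *one point only*. Such bounds can be measured with few queries, and their mean curvature is controlled by $F$ alone. Section 3 contains the complexity results. The lower bound combines a chain of hidden directions, as in [15], with a variant of the wall function of Bubeck et al. [6].

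**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\Pi_X$ is the projection onto $X$. We write $x_*$ for the minimizer of $F$ and $F_*=F(x_*)$. The letters $c$ and $C$ denote positive absolute constants. The symbol $\tilde O$ hides logarithmic factors in the problem parameters and $1/\epsilon$.

## 2. A Stochastic Gradient Algorithm with Measured Sampling Weights

**Assumptions.**

A.1. Each $f_i$ is convex and twice continuously differentiable.

A.2. $\mu I\preceq\nabla^2F(x)\preceq LI$ for all $x$, where $\mu>0$.

A.3. $\operatorname{tr}\nabla^2F(x)\le\tau$ for all $x$.

Assumption (A.3) is no restriction, since (A.2) implies it with $\tau=nL$. The algorithm uses only $\mu$ and $\tau$. The assumptions give

$$\nabla^2F\preceq\tau I,\qquad 0\preceq\nabla^2f_i\preceq N\tau I. \tag{2.1}$$

Put $K=\tau/\mu\ge1$. For a sufficiently large absolute constant $C_0$, let

$$r=\lceil C_0\log(2NK)\rceil,\qquad \Lambda=257r\tau,\qquad m=Nr^2,\qquad S=\Big\lceil6+200\sqrt{K/(Nr)}\Big\rceil .$$

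The algorithm repeats a *cycle*. A cycle started at $\bar x$ first computes $R=\|\nabla F(\bar x)\|/\mu$, and returns $\bar x$ if $R=0$. Otherwise it works in the ball $X=\{x:\|x-\bar x\|\le R\}$, which contains $x_*$. It uses the radii

$$\delta_j=2NR\,2^{-j}\quad(j=0,\dots,r-1),\qquad\delta=\delta_{r-1}.$$

To define the sampling weights at a point $z\in X$, let

$$D_i(x)=f_i(x)-f_i(z)-\langle\nabla f_i(z),x-z\rangle\ \ge0 .$$

Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_r\in\mathbb R^n$, and set

$$L_i=\tau+\frac{128}{r}\sum_{j=0}^{r-1}\sum_{a=1}^r\frac{D_i(z+\delta_j\xi_a)}{\delta_j^2},\qquad p_i=\frac{L_i}{L_1+\dots+L_N}. \tag{2.2}$$

This takes $N(r^2+1)$ queries. The points $z+\delta_j\xi_a$ may lie outside $X$.

The cycle sets $z_0=w_0=\bar x$ and performs the epochs $s=0,\dots,S-1$. Epoch $s$ consists of three steps.

1. Set $\theta_s=2/(s+4)$ and $\alpha_s=1/(4\theta_s\Lambda)$. Compute $\nabla F(z_s)$, and compute the weights (2.2) at $z=z_s$ with fresh Gaussian vectors.

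2. For $k=sm,\dots,(s+1)m-1$, draw an index $i$ with probability $p_i$ and set
$$\begin{aligned}
x_k&=\theta_sw_k+(1-\theta_s)z_s,\\
y_k&=\nabla F(z_s)+\frac{\nabla f_i(x_k)-\nabla f_i(z_s)}{Np_i},\\
w_{k+1}&=\Pi_X(w_k-\alpha_sy_k).
\end{aligned}$$

3. Let $z_{s+1}$ be the average of the $m$ points $\theta_sw_{k+1}+(1-\theta_s)z_s$ of this epoch.

The cycle returns whichever of $\bar x$ and $z_S$ has the smaller value of $F$. All the points $x_k,w_k,z_s$ lie in $X$.

We call the weights at $z$ *valid* if $\frac1N\sum_iL_i\le\Lambda$ and

$$D_i(x)\le\frac{L_i}{2}\big(\|x-z\|^2+\delta^2\big)\quad\text{for all } i \text{ and all } x \text{ with }\|x-z\|\le2NR. \tag{2.3}$$

A valid $L_i$ can be far smaller than the Lipschitz constant of $\nabla f_i$ on $X$.

**Lemma 2.1.** *Under (A.1)–(A.3), the weights at any given $z$ are valid with probability at least $1-2rNe^{-r/70}$.*

*Proof.* Fix $i$ and $j$. Let $M_{ij}$ be the maximum of $D_i$ on the ball of radius $\delta_j$ about $z$, attained at $x'$. By convexity, $D_i\ge M_{ij}$ on the set

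$$\{x:\langle\nabla D_i(x'),x-x'\rangle\ge0\}.$$

This set is a halfspace or all of $\mathbb R^n$, and its distance from $z$ is at most $\delta_j$. It therefore contains $z+\delta_j\xi_a$ with probability at least $P(\mathcal N(0,1)\ge1)>0.15$. By Hoeffding's inequality, it contains at least $r/16$ of these $r$ points, except with probability $e^{-r/70}$. In that case

$$M_{ij}\le\frac{16}{r}\sum_aD_i(z+\delta_j\xi_a)\le\frac{L_i\delta_j^2}{8}. \tag{2.4}$$

Given $x$ with $\|x-z\|\le\delta_0$, take the smallest radius $\delta_j\ge\|x-z\|$. Then $\delta_j\le2\max\{\|x-z\|,\delta\}$. Hence (2.4) for all $i,j$ implies (2.3).

For the mean of the weights, let $D=\frac1N\sum_iD_i$. Gaussian integration by parts gives, for $t\ge0$,

$$\frac{d}{dt}E\,D(z+t\xi_1)=t\,E\operatorname{tr}\nabla^2F(z+t\xi_1)\le t\tau .$$

Thus $H_j=\sum_aD(z+\delta_j\xi_a)$ satisfies $EH_j\le r\tau\delta_j^2/2$.

As a function of $(\xi_1,\dots,\xi_r)$, $H_j$ is nonnegative and has a $\tau\delta_j^2$-Lipschitz gradient. Hence $\|\nabla H_j\|^2\le2\tau\delta_j^2H_j$, and $\sqrt{H_j}$ is $\delta_j\sqrt{\tau/2}$-Lipschitz. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [5, Theorem 5.6]. Taking $t=\sqrt r$, we get $H_j\le2r\tau\delta_j^2$ except with probability $e^{-r/2}$. If this holds for all $j$, then

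$$\frac1N\sum_iL_i=\tau+\frac{128}r\sum_j\frac{H_j}{\delta_j^2}\le\tau+256r\tau\le\Lambda .$$

A union bound over the $rN+r$ events completes the proof. □

The usual variance estimate [2] is derived from the smoothness of each component. The next lemma derives it from (2.3). The order of the two points matters: the upper bound (2.3) is centered at $z_s$, whereas $B_k$ below linearizes $F$ at $x_k$.

**Lemma 2.2.** *Suppose that (A.1)–(A.3) hold and that the weights of epoch $s$ are valid. At each step $k$ of that epoch, conditionally on the past, $E[y_k]=\nabla F(x_k)$ and*

$$E\|y_k-\nabla F(x_k)\|^2\le2\Lambda B_k+\Lambda^2\delta^2,$$

*where $B_k=F(z_s)-F(x_k)-\langle\nabla F(x_k),z_s-x_k\rangle\ge0$.*

*Proof.* Unbiasedness follows from the definition of $y_k$. Write $z=z_s$, $x=x_k$ and $g_i=\nabla f_i(x)-\nabla f_i(z)$. By (2.1), $\|g_i\|\le2N\tau R$. Since $L_i\ge\tau$, the point $x'=z+g_i/L_i$ lies within distance $2NR$ of $z$. Convexity and (2.3) give

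$$f_i(x)+\langle\nabla f_i(x),x'-x\rangle\le f_i(x')\le f_i(z)+\langle\nabla f_i(z),x'-z\rangle+\frac{\|g_i\|^2}{2L_i}+\frac{L_i\delta^2}2 .$$

Rearranging,

$$\frac{\|g_i\|^2}{2L_i}\le f_i(z)-f_i(x)-\langle\nabla f_i(x),z-x\rangle+\frac{L_i\delta^2}{2}.$$

We average over $i$ and bound the variance by the second moment:

$$E\|y_k-\nabla F(x)\|^2\le\sum_i\frac{\|g_i\|^2}{N^2p_i}=\Big(\frac1N\sum_iL_i\Big)\Big(\frac1N\sum_i\frac{\|g_i\|^2}{L_i}\Big)\le\Lambda(2B_k+\Lambda\delta^2).\qquad\square$$

**Lemma 2.3.** *Define*

$$\Phi_s=\frac{(s+3)^2}{4}\big(F(z_s)-F_*\big)+\frac{2\Lambda}{m}\|w_{sm}-x_*\|^2 .$$

*Under the hypotheses of Lemma 2.2, taking expectation over the indices drawn in epoch $s$,*

$$E[\Phi_{s+1}]\le\Phi_s+\frac{(s+4)^2\Lambda\delta^2}{16}.$$

*Proof.* We follow the argument of [2, 17]. Write $\theta=\theta_s$, $z=z_s$, $d=w_{k+1}-w_k$, $e=y_k-\nabla F(x_k)$ and $a_k=\|w_k-x_*\|^2$. The point $x_k^+=\theta w_{k+1}+(1-\theta)z$ equals $x_k+\theta d$, so

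$$F(x_k^+)\le F(x_k)+\theta\langle y_k,d\rangle-\theta\langle e,d\rangle+\tfrac12\tau\theta^2\|d\|^2 .$$

The optimality condition of the projection, with $\theta/(2\alpha_s)=2\theta^2\Lambda$, gives

$$\theta\langle y_k,d\rangle\le\theta\langle y_k,x_*-w_k\rangle+2\theta^2\Lambda\big(a_k-a_{k+1}-\|d\|^2\big).$$

Since $\tau/2\le\Lambda$ and $-\theta\langle e,d\rangle-\theta^2\Lambda\|d\|^2\le\|e\|^2/(4\Lambda)$, we obtain

$$F(x_k^+)\le F(x_k)+\theta\langle y_k,x_*-w_k\rangle+2\theta^2\Lambda(a_k-a_{k+1})+\frac{\|e\|^2}{4\Lambda}.$$

Now $\theta(x_*-w_k)=\theta(x_*-x_k)+(1-\theta)(z-x_k)$. The conditional expectation of the inner product term is therefore at most

$$\theta\big(F_*-F(x_k)\big)+(1-\theta)\big(F(z)-F(x_k)-B_k\big).$$

By Lemma 2.2, that of the last term is at most $B_k/2+\Lambda\delta^2/4$. Since $\theta\le1/2$, the terms in $B_k$ have a nonpositive sum. Hence

$$E[F(x_k^+)]-F_*\le(1-\theta)\big(F(z)-F_*\big)+2\theta^2\Lambda\,E[a_k-a_{k+1}]+\frac{\Lambda\delta^2}{4}.$$

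Average over the epoch, use the convexity of $F$, and multiply by $\theta^{-2}=(s+4)^2/4$. The claim follows because $(1-\theta)\theta^{-2}=(s+2)(s+4)/4\le(s+3)^2/4$. □

## 3. Complexity Results

We first bound the cost of the algorithm, and then show that no randomized method can do substantially better.

### 3.1. Upper Bound

**Theorem 3.1.** *Suppose that (A.1)–(A.3) hold. Starting from any point $\bar x$, a sequence of $\lceil\log_2(1/\epsilon)\rceil$ cycles produces a point $\hat x$ with*

$$E[F(\hat x)]-F_*\le\epsilon\,\big(F(\bar x)-F_*\big).$$

*The number of queries is*

$$O\Big(\big(Nr^2+r^{3/2}\sqrt{N\tau/\mu}\,\big)\log\frac1\epsilon\Big),\qquad r=O\big(\log(2N\tau/\mu)\big).$$

*In particular, $\tilde O(N+\sqrt{Nn\kappa})$ queries suffice under (A.1) and (A.2) alone.*

*Proof.* A cycle uses $O(SNr^2)=O(Nr^2+r^{3/2}\sqrt{NK})$ queries. It remains to show that one cycle halves the gap $\Delta=F(\bar x)-F_*$ in expectation.

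Let $A_s$ be the event that the weights of epochs $0,\dots,s-1$ are valid. The event $A_{s+1}\subseteq A_s$ is determined before the indices of epoch $s$ are drawn, and $\Phi_s\ge0$. Lemma 2.3 therefore gives

$$E[\Phi_{s+1}\mathbf 1_{A_{s+1}}]\le E[\Phi_s\mathbf 1_{A_s}]+\frac{(s+4)^2\Lambda\delta^2}{16}.$$

By strong convexity, $\Phi_0\le\big(9/4+4\Lambda/(m\mu)\big)\Delta$. Summing over $s$ yields

$$E\big[(F(z_S)-F_*)\mathbf 1_{A_S}\big]\le\frac{9+16\Lambda/(m\mu)}{(S+3)^2}\,\Delta+\frac{S\Lambda\delta^2}{4}. \tag{3.1}$$

We have $16\Lambda/(m\mu)=4112K/(Nr)$ and $(S+3)^2\ge81+40000K/(Nr)$. So the first term on the right is at most $\Delta/8$.

For the second term, $\delta=4NR\,2^{-r}$ and $R^2\le2\tau\Delta/\mu^2$ give

$$\frac{S\Lambda\delta^2}{4}\le2056\,SrN^2K^2\,4^{-r}\Delta .$$

By Lemma 2.1, $A_S$ fails with probability at most $2SrNe^{-r/70}$. Since $S\le207\sqrt K$, a large enough absolute constant $C_0$ makes the second term of (3.1) at most $\Delta/8$ and the failure probability at most $1/4$.

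The returned point never has a gap above $\Delta$. Its expected gap is thus at most $\Delta/8+\Delta/8+\Delta/4=\Delta/2$. □

The method needs $O(n+\log N)$ arithmetic operations per query. If $\nabla f_i(z_s)$ is recomputed when needed, it stores $O(N+rn)$ numbers.

The trace bound can also improve on [2] when the component constants are known. Consider a regularized regression problem with unit data vectors and a smoothed absolute loss, whose second derivative has height $1/h$ and vanishes outside $[-h,h]$. Then $\bar L\ge1/h$. If at every $x$ only a fraction $O(h)$ of the residuals lies in $[-h,h]$, we may take $\tau=O(1)+n\mu$, independently of $h$.

### 3.2. Lower Bound

Let $\mathcal Q(N,n,\kappa,\epsilon)$ be the smallest query budget with which some randomized algorithm, given $\mu$ and $L$, finds a point $\hat x$ satisfying

$$F(\hat x)-F_*\le\epsilon\,\big(F(0)-F_*\big)$$

with probability at least $2/3$ on every instance of (A.1)–(A.2). The algorithm may choose indices and points in any adaptive way.

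**Theorem 3.2.** *For all $N,n\ge1$, $\kappa\ge1$ and $\epsilon\le1/2$,*

$$\mathcal Q(N,n,\kappa,\epsilon)\ge c\left(N+\frac{\min\{\sqrt{Nn\kappa},\ N\sqrt\kappa,\ N\sqrt n\}}{\sqrt{\log(2Nn)}}\right).$$

In the proof, the links of a chain are placed in random components. A common convex function, the wall, hides each link until the preceding one has been found, so every link costs a new search through the components. The wall needs only about $1/n$ times the curvature of a link. Its $N$ copies therefore raise the condition number by a factor of about $1+N/n$.

*Proof.* It suffices to bound the success probability of a deterministic algorithm on a random instance, with $\epsilon=1/2$.

**(a) The term $N$.** Let every component equal $\frac\mu2\|x\|^2$. To one uniformly chosen component, add $-\sigma N\mu\langle e_1,x\rangle$, where $\sigma$ is a random sign and $e_1$ is a fixed unit vector. Success means $\|\hat x-\sigma e_1\|^2\le1/2$, which no point satisfies for both signs. With at most $N/10$ queries, the special component is met with probability at most $1/10$. The success probability is then at most $1/10+1/2<2/3$. Thus $\mathcal Q>N/10$.

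**(b) The instance.** Set

$$\gamma=8\sqrt{\frac{\log(2Nn)}n},\qquad T_0=\min\left\{\frac1{5\gamma},\ \sqrt{\frac{\kappa}{200(2\gamma^2N+9)}}\right\},\qquad T=\lfloor T_0\rfloor .$$

The second term in the theorem is $O(NT_0)$, so part (a) suffices if $T=0$. Assume $T\ge1$. Then $T\ge T_0/2$, $\gamma\le1/5$ and $T\le n/2$. We will show that $Q=\lfloor NT/40\rfloor$ queries give success probability at most $1/4$.

Let $v_1,\dots,v_T$ be uniformly random orthonormal vectors, and put $b=\lceil2T/N\rceil$. Independently of the vectors, choose $i_1,\dots,i_T$ in turn, each uniformly among the indices used fewer than $b$ times so far. At every turn, at least $N/2$ indices are available.

Let $Y$ be a random variable on $[0,2]$ with mean $1$ and a $C^\infty$ density bounded by $1$. Define $\phi(t)=E\max\{0,t-Y\}$. This function is $C^\infty$ and satisfies

$$\max\{0,t-1\}\le\phi(t)\le\max\{0,t\},\qquad0\le\phi'\le1,\qquad0\le\phi''\le1 .$$

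For $j=0,\dots,T$, define

$$U_j(x)=\max\Big\{\langle q,x\rangle-\frac{\|q\|^2}{2\gamma^2}\ :\ \|q\|\le\gamma,\ \ |\langle q,v_l\rangle|\le\gamma^2\text{ for }l\le j\Big\}. \tag{3.2}$$

By conjugate duality, $U_j$ is convex, $\|\nabla U_j\|\le\gamma$, and $\nabla U_j$ is $\gamma^2$-Lipschitz. Let $\bar U_j$ be its convolution with a fixed $C^\infty$ probability density supported in the ball of radius $1/4$. Then $|\bar U_j-U_j|\le1/2$. Put

$$u_j=\phi(\bar U_j-2),\qquad u=u_T .$$

The wall $u$ is nonnegative, convex and $C^\infty$, with $\|\nabla u\|\le\gamma$ and $\nabla^2u\preceq2\gamma^2I$. It vanishes wherever $U_T\le1$.

The links are the affine functions

$$h_1(x)=20T-\langle v_1,x\rangle-5,\qquad h_l(x)=\langle v_{l-1}-v_l,x\rangle-5\quad(2\le l\le T).$$

With $\lambda=1/(200T^2)$, the components are

$$f_i(x)=b\,u(x)+\sum_{l:\,i_l=i}\phi\big(h_l(x)-u(x)\big)+\frac\lambda{2N}\|x\|^2 . \tag{3.3}$$

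**(c) Convexity and conditioning.** Each function $u+\phi(h_l-u)=E\max\{u,h_l-Y\}$ is convex, and a component contains at most $b$ links. So $f_i-\frac{\lambda}{2N}\|\cdot\|^2$ is convex, and (A.1) holds.

Write $G=NF$. With the derivatives of $\phi$ evaluated at $h_l-u$,

$$\nabla^2G=\Big(Nb-\sum_l\phi'\Big)\nabla^2u+\sum_l\phi''\,(\nabla h_l-\nabla u)(\nabla h_l-\nabla u)^\top+\lambda I .$$

We have $2T\le Nb\le N+2T$ and $\sum_l\nabla h_l\nabla h_l^\top\preceq4I$. Hence

$$\lambda I\preceq\nabla^2G\preceq\big(2\gamma^2(N+2T)+8+2T\gamma^2+\lambda\big)I\preceq(2\gamma^2N+9)I .$$

The ratio of these bounds is at most $\kappa$ by the choice of $T$. Multiplying all components by a fixed constant therefore gives (A.2), and does not affect relative accuracy.

At $x^\circ=\sum_l(20T-5l)v_l$, every $h_l$ vanishes and $U_T(x^\circ)\le20\gamma^2T^2\le1$. Thus $G(x^\circ)=\frac\lambda2\|x^\circ\|^2\le T$. Since also $u(0)=0$, we have

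$$0\le\min G\le T,\qquad G(0)\le20T. \tag{3.4}$$

**(d) What the wall hides.** For $j<T$, let $P_j$ be the orthogonal projection onto the complement of $\operatorname{span}\{v_1,\dots,v_j\}$. Call a point $x$ *$j$-typical* if

$$|\langle v_l,x\rangle|\le\tfrac\gamma2\|P_jx\|\quad\text{for all }l>j .$$

We claim that a $j$-typical point $x$ has three properties:

1. $u=u_j$ in a neighborhood of $x$.
2. $\phi(h_l-u)=0$ in a neighborhood of $x$, for all $l\ge j+2$.
3. $G(x)-\min G>\frac12\big(G(0)-\min G\big)$.

For the first property, let $\|x'-x\|\le1/3$. For $l>j$,

$$|\langle v_l,x'\rangle|\le\tfrac\gamma2\|P_jx'\|+\tfrac\gamma6+\tfrac13\le\max\{\gamma\|P_jx'\|,1\}.$$

Let $q$ be the maximizer in (3.2) for $U_j(x')$. With the rest of $q$ fixed, $P_jq$ maximizes $\langle\cdot,P_jx'\rangle-\|\cdot\|^2/(2\gamma^2)$ over a centered ball of radius at most $\gamma$. So $P_jq=tP_jx'$ for some $t$ with $0\le t\le\gamma^2$ and $t\|P_jx'\|\le\gamma$. It follows that

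$$|\langle q,v_l\rangle|=t\,|\langle v_l,x'\rangle|\le\gamma^2\quad\text{for }l>j.$$

Thus $q$ is feasible for $U_T$, and $U_T(x')=U_j(x')$. After convolution, $u=u_j$ within distance $1/12$ of $x$.

For the second property, choosing $q=\gamma P_jx/\|P_jx\|$ in (3.2), or $q=0$ if $P_jx=0$, gives $U_j(x)\ge\gamma\|P_jx\|-1/2$. Therefore

$$u(x)=u_j(x)\ge\bar U_j(x)-3\ge\gamma\|P_jx\|-4. \tag{3.5}$$

For $l\ge j+2$, we then have $h_l(x)\le\gamma\|P_jx\|-5<u(x)$, and the strict inequality persists near $x$.

For the third property, (3.5) gives $\langle v_T,x\rangle\le(u(x)+4)/2$. Using $\phi(t)\ge t-1$ and $\sum_lh_l(x)=15T-\langle v_T,x\rangle$, we find

$$G(x)\ge(Nb-T)u(x)+14T-\langle v_T,x\rangle\ge14T-2\ge12T .$$

By (3.4), the gap at $x$ is at least $11T$, while the initial gap is at most $20T$.

**(e) Counting queries.** We run the algorithm against a simulated oracle, which starts in stage $0$. In stage $j<T$, it answers a query $(i,x)$ using the function

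$$b\,u_j+\sum_{l\le j+1:\ i_l=i}\phi(h_l-u_j)+\frac\lambda{2N}\|\cdot\|^2 .$$

If $i=i_{j+1}$, it then moves to stage $j+1$. In stage $T$, it uses (3.3). By part (d), a simulated answer in stage $j<T$ is the true answer whenever the query point is $j$-typical.

While the simulation is in stage $j$, all previous answers are determined by $v_1,\dots,v_j$ and $i_1,\dots,i_j$. This has two consequences.

First, all points are typical with high probability. Count the output as one additional query point, and fix $t$ and $j<T$. The event that the $t$-th point is chosen in stage $j$ is determined by $v_1,\dots,v_j$ and $i_1,\dots,i_T$. On this event, so is the point itself. Given these variables, each $v_l$ with $l>j$ is uniform on the unit sphere of a space of dimension $d=n-j\ge n/2$.

For a uniform unit vector $v\in\mathbb R^d$ and a fixed unit vector $a$, one has $P(|\langle v,a\rangle|>\beta)\le2e^{-d\beta^2/2}$ [4, Lemma 2.2]. For each $t$, the events corresponding to different stages are disjoint. The probability that some point chosen in a stage $j<T$ is not $j$-typical is therefore at most

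$$2(Q+1)Te^{-n\gamma^2/16}\le4NT^2(2Nn)^{-4}<\frac1{20}.$$

Second, the stages are usually long. Given $v_1,\dots,v_j$ and $i_1,\dots,i_j$, the algorithm follows a fixed list of indices in stage $j$ until it meets $i_{j+1}$. That index is uniform on a set of at least $N/2$ elements. Call a stage *short* if it is completed with at most $N/20$ queries. Each stage is short with probability at most $1/10$. To reach stage $T$ within $Q\le NT/40$ queries, at least $T/2$ stages must be short. By Markov's inequality, this has probability at most $1/5$.

With probability at least $3/4$, then, the simulated run agrees with the true run and ends at a $j$-typical point for some $j<T$. By the third property in part (d), that point does not halve the gap. Hence $\mathcal Q>NT/40$, which together with part (a) proves the theorem. □

The hard instances are $C^\infty$, and the identities in part (d) hold on neighborhoods. Theorem 3.2 therefore remains true if a query also returns the Hessian and all higher derivatives of the component.

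**Corollary 3.3.** *Let $\kappa\le\max\{N,n\}$ and $\epsilon\le1/2$, and put $M=N+\sqrt{N\min\{N,n\}\kappa}$. Then*

$$\frac{c\,M}{\sqrt{\log(2Nn)}}\le\mathcal Q(N,n,\kappa,\epsilon)\le C\,M\log^2(2Nn)\log\frac1\epsilon .$$

*Proof.* For these values of $\kappa$, the minimum in Theorem 3.2 equals $\sqrt{N\min\{N,n\}\kappa}$. For the upper bound when $N\ge n$, apply Theorem 3.1 with $\tau=nL$ and accuracy $\epsilon/3$, followed by Markov's inequality. When $N<n$, use the accelerated full gradient method, which takes $O(N\sqrt\kappa\log(1/\epsilon))$ queries [11]. □

The last result shows that the sampling must respond to what is observed. It applies to cyclic orders, to uniform sampling, and to the independent refresh rule of [12], whatever use is made of the gradients.

**Corollary 3.4.** *Suppose that an algorithm draws its sequence of indices in advance, independently of the instance. If it halves the gap with probability at least $2/3$ on every instance of (A.1)–(A.2), then its query budget is at least*

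$$cN\sqrt{\frac{\min\{\kappa,n\}}{\log(2n)}}.$$

*Proof.* Let $T$ be the chain length in the proof of Theorem 3.2 for a single component. If $T=0$, part (a) of that proof gives the claim. Otherwise, let $F$ be the corresponding random function. Set one uniformly chosen component equal to $NF$ and all others equal to zero.

With a budget of at most $NT/400$, the expected number of queries to the nonzero component is at most $T/400$. This number exceeds $T/40$ with probability at most $1/10$. Stopping the run before that happens gives an algorithm for $F$ with at most $T/40$ queries, which succeeds with probability at most $1/4$. The original algorithm thus succeeds with probability at most $1/4+1/10<2/3$. □

For example, when $\kappa=n$ and $N=n^2$, sampling fixed in advance requires about $\sqrt n$ passes through the data, whereas the algorithm of Section 2 needs only polylogarithmically many.

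We have not determined the exact logarithmic factors in Corollary 3.3, including the dependence on $\epsilon$. Theorems 3.1 and 3.2 also hold for $\kappa>\max\{N,n\}$, but we do not claim that they match in that range.

## References

[1] Agarwal, N., Kakade, S., Kidambi, R., Lee, Y.T., Netrapalli, P., Sidford, A., *Leverage score sampling for faster accelerated regression and ERM*, Algorithmic Learning Theory, 2020.

[2] Allen-Zhu, Z., *Katyusha: The first direct acceleration of stochastic gradient methods*, ACM Symposium on Theory of Computing, 2017, 1200–1205.

[3] Allen-Zhu, Z., *Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization*, International Conference on Machine Learning, 2018.

[4] Ball, K., An Elementary Introduction to Modern Convex Geometry, In: Flavors of Geometry, Cambridge University Press, 1997.

[5] Boucheron, S., Lugosi, G., Massart, P., Concentration Inequalities, Oxford University Press, 2013.

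[6] Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A., *Complexity of highly parallel non-smooth convex optimization*, Advances in Neural Information Processing Systems, 2019. arXiv:1906.10655.

[7] Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S., Ye, G., *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, Advances in Neural Information Processing Systems, 2022. arXiv:2208.03811.

[8] Jambulapati, A., Lee, J.R., Liu, Y.P., Sidford, A., *Sparsifying sums of norms*, IEEE Symposium on Foundations of Computer Science, 2023.

[9] Johnson, R., Zhang, T., *Accelerating stochastic gradient descent using predictive variance reduction*, Advances in Neural Information Processing Systems, 2013, 315–323.

[10] Lee, Y.T., Sidford, A., Wong, S.C., *A faster cutting plane method and its implications for combinatorial and convex optimization*, IEEE Symposium on Foundations of Computer Science, 2015, 1049–1065.

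[11] Nesterov, Y., Introductory Lectures on Convex Optimization, Kluwer, 2004.

[12] Öztoprak, F., *On the convergence of stochastic aggregated gradient method*, Turk. J. Math. Comput. Sci., **15**(2023), 89–95.

[13] Schmidt, M., Le Roux, N., Bach, F., *Minimizing finite sums with the stochastic average gradient*, Mathematical Programming, **162**(2017), 83–112.

[14] Vainsencher, D., Liu, H., Zhang, T., *Local smoothness in variance reduced optimization*, Advances in Neural Information Processing Systems, 2015.

[15] Woodworth, B., Srebro, N., *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, 2016. arXiv:1605.08003.

[16] Xiao, L., Zhang, T., *A proximal stochastic gradient method with progressive variance reduction*, SIAM Journal on Optimization, **24**(2014), 2057–2075.

[17] Zhou, K., Shang, F., Cheng, J., *A simple stochastic variance reduced algorithm with fast convergence rates*, International Conference on Machine Learning, 2018. arXiv:1806.11027.
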